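\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\er}{\widehat{\mathcal{R}}}
\newcommand{\Sg}{\mathcal{S}_g}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ren}{\mathrm{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{{\bar\alpha}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\one}{\mathbf{1}}

\title{Time-Uniform Pure Differential Privacy for Heavy-Tailed SDEs\\
via Logarithmic Gradient Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

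\begin{document}
\maketitle

\begin{abstract}
Gradient dynamics driven by $\alpha$-stable noise were recently shown to satisfy R\'enyi differential privacy (RDP). The time-uniform bounds assume a fractional Poincar\'e inequality, grow quadratically in the R\'enyi order $\beta$, and become infinite when $\beta$ is comparable to the sample size $n$. Without a Gaussian component, they also contain a constant that may depend on the horizon and on the dimension $d$. We prove that these dynamics satisfy \emph{pure} $\varepsilon$-differential privacy, uniformly in time, for semiconvex losses that have finite gradient sensitivity and are dissipative at large distances. For $\alpha\in(1,2)$, we obtain $\varepsilon=O(d^{1/\alpha}/n)$ with pure-jump noise, and $\varepsilon=O(\sqrt d/n)$ when Gaussian noise is also present. For $\beta$ up to order $n$, we obtain the RDP bound $O(\beta/n^2)$, with no dependence on time or dimension. These three rates are optimal, and no assumption is made on the law of the solution. The main tool is a logarithmic gradient estimate that is sharp in the dimension. We also treat the discretized algorithm.
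\end{abstract}

\section{Introduction}

\paragraph{Setup.}
Let $S=(z_1,\dots,z_n)\in\mathcal Z^n$ be a dataset, $\ell:\R^d\times\mathcal Z\to\R_+$ a loss, and $\er_S(w):=n^{-1}\sum_i\ell(w,z_i)$ the empirical risk. We study the algorithm that releases the value at time $T$ of the solution of
\begin{equation}\label{eq:sde}
\dd W_t=-\nabla\er_S(W_t)\,\dd t+\dd N_t,\qquad N_t:=\sigma_\alpha L^\alpha_t+\sigma_2\sqrt2\,B_t .
\end{equation}
Here $L^\alpha$ is a rotationally invariant $\alpha$-stable process and $B$ is an independent Brownian motion. Throughout, $\alpha\in(1,2)$, $\sigma_\alpha>0$ and $\sigma_2\ge0$. As in \cite{dupuis}, the noise is called \emph{pure-jump} if $\sigma_2=0$ and \emph{multifractal} otherwise.

Differential privacy (DP) limits how much the law of $W_T$ can change when one data point is replaced. Its strongest form, pure DP, requires a uniform bound on the likelihood ratio. Gaussian noise cannot provide this even for a quadratic loss. We show that stable noise provides it for a large class of non-convex losses, with a bound that does not deteriorate as training goes on.

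\paragraph{Related works.}
For Gaussian noise, time-uniform RDP bounds on the last iterate have been derived from log-Sobolev inequalities \cite{chourasia} and from shifted divergences \cite{feldman,altschuler}. For stable noise, Zawacki and Abed \cite{zawacki} proved pure DP of a single noisy query. \c{S}im\c{s}ekli et al.\ \cite{simsekli} proved $(0,\delta)$-DP for heavy-tailed stochastic gradient descent (SGD) with $\delta=O(d^{(1+\alpha)/2}/n)$, allowing unbounded gradients. Pure DP can also be obtained by randomized post-processing of an approximately private output \cite{lin}. Here the output is released as it is.

The closest work is that of Dupuis et al.\ \cite{dupuis}, who gave the first RDP guarantees for \eqref{eq:sde}; see Table~\ref{tab}. Their bounds have three limitations.
(i) Uniformity in time rests on a fractional Poincar\'e inequality (FPI) for the law of the iterates. They verify it for strongly convex losses with condition number below $1+\alpha/d$.
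(ii) The resulting bound has the form $-\log(1-C\beta^2/n^2)$. It is quadratic in $\beta$ and gives nothing at large orders. They leave the dependence on $\beta$ as an open question.
(iii) The pure-jump bound needs a priori upper and lower bounds on derivatives of the likelihood ratio, and contains an unspecified radius $R$ that may depend on $(d,\beta,T)$.

Our method is related to the regularity theory of stable SDEs. Conditioning on a subordinator was used by Zhang \cite{zhang} for gradient bounds, and by Wang and Wang \cite{wangwang} for dimension-free Harnack inequalities with a power $p>1$. Chen and Wang \cite{chenwang} recently sharpened the dependence of such inequalities on the distance between starting points, by moving one jump with the Mecke formula. Their constants diverge as $p\to1$, and $p=1$ is the case relevant to pure DP. Menozzi and Zhang \cite{menozzi} bounded the logarithmic gradient of the heat kernel by $Ct^{-1/\alpha}$ for H\"older drifts, with an unspecified dependence of $C$ on the dimension and the horizon. For Brownian noise, Conforti \cite{conforti} proved long-time Lipschitz estimates for Hamilton--Jacobi--Bellman equations under dissipativity at large distances. Our long-time estimates are in the same spirit, but use a different argument.

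\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Paper & Type of DP & Assumptions & Guarantee\\
\midrule
\cite{simsekli} & $(0,\delta)$ & pseudo-smooth, dissipative & $\delta=O(d^{(1+\alpha)/2}/n)$\\
\cite{dupuis} & $(\beta,\kappa)$, $\beta\lesssim n$ & S., Reg., FPI, $\sigma_2>0$ & $\kappa=O(\beta^2/n^2)$\\
\cite{dupuis} & $(\beta,\kappa)$, $\beta\lesssim n$ & S., Reg., FPI, $\sigma_2=0$ & $\kappa=O(\beta^2d^{1-\alpha/2}/(n^2R^{2-\alpha}))$\\
\midrule
Theorem~\ref{thm:main} & pure & S., SC., D., $\sigma_2=0$ & $\varepsilon=\Theta(d^{1/\alpha}/n)$\\
Theorem~\ref{thm:main} & pure & S., SC., D., $\sigma_2>0$ & $\varepsilon=\Theta(\sqrt d/n)$\\
Theorem~\ref{thm:main} & $(\beta,\kappa)$, $\beta\lesssim n$ & S., SC., D., $\sigma_2\ge0$ & $\kappa=\Theta(\beta/n^2)$\\
Proposition~\ref{prop:fpi} & $(\beta,\kappa)$, $\beta\lesssim n$ & S., Reg., FPI, $\sigma_2>0$ & $\kappa=O(\beta/n^2)$\\
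\bottomrule
\end{tabular}
\caption{Long-time guarantees under stable noise. S.: finite sensitivity. Reg.: regularity of the densities and of their ratio. SC.: semiconvexity. D.: dissipativity at large distances. The symbol $\Theta$ refers to the worst case over the class, for large $n$.}\label{tab}
\end{table}

\subsection{Contributions}

We follow a positive test function backward in time and control the Lipschitz constant of its logarithm. This gives the following results.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is time-uniform pure DP for non-convex losses, together with a dimension-free RDP bound that is linear in $\beta$. Its hypotheses concern only the loss. We know of no earlier time-uniform pure DP guarantee for \eqref{eq:sde} with a non-convex loss.
\item Under semiconvexity and finite sensitivity alone, Theorem~\ref{thm:explicit} gives a pure DP bound that is explicit up to a universal constant. Theorem~\ref{thm:lower} provides lower bounds for both theorems.
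\item Under the unchanged hypotheses of the multifractal theorem of \cite{dupuis}, Proposition~\ref{prop:fpi} multiplies their bound by $2/(\beta-1)$.
\item Theorem~\ref{thm:sgd} carries the pure DP bounds over to projected mini-batch SGD, and the dimension-free bound to full-batch gradient descent.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the background. Section~\ref{sec:sde} treats the SDE and Section~\ref{sec:discrete} its discretization. Proofs not given in the text are in the appendix.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\mu(f):=\int f\,\dd\mu$, $\log_+x:=\log\max(x,1)$ and $K_-:=\max(-K,0)$. Let $\G$ be the set of $g:\R^d\to(0,\infty)$ such that $\log g$ is bounded and Lipschitz, and let $[g]$ be the Lipschitz constant of $\log g$. For $a,l\ge0$, set
\[
\M(a,l):=\{g\in\G:\ |\log g(x)-\log g(y)|\le a+l|x-y|\text{ for all }x,y\}.
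\]
An inequality $g(x)\le e^r g(y)$ survives averaging over $g$. Hence so do bounds on $[g]$ and the inequality defining $\M(a,l)$. Positive constants $c,C$ may change from line to line, with the dependence specified in the statement being proved.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notions of differential privacy}

Two datasets are neighbors if they differ in one entry. Let $\mu,\mu'$ be the corresponding output laws. An algorithm is \emph{$\varepsilon$-DP} if $\mu'\le e^\varepsilon\mu$ for all neighbors. By approximation, it suffices to test this on $\G$. It is \emph{$(\beta,\kappa)$-RDP} \cite{mironov} if, for all neighbors,
\[
\Ren_\beta(\mu',\mu):=\frac1{\beta-1}\log\int\Big(\frac{\dd\mu'}{\dd\mu}\Big)^\beta\dd\mu\le\kappa .
\]
The map $\beta\mapsto\Ren_\beta$ is non-decreasing. Moreover, $\varepsilon$-DP implies $\Ren_\beta\le\min(\varepsilon,\beta\varepsilon^2/2)$ for all $\beta>1$ \cite{bun}.

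\subsection{L\'evy noise and subordination}

Let $\psi(\rho):=\sigma_\alpha^\alpha\rho^\alpha+\sigma_2^2\rho^2$, so that $\E e^{i\langle\xi,N_t\rangle}=e^{-t\psi(|\xi|)}$. We realize $N$ as a standard Brownian motion evaluated at an independent subordinator $V$, which we call the \emph{clock}. The clock is strictly increasing, has drift $2\sigma_2^2$, and has a L\'evy measure $\nu$ such that
\begin{equation}\label{eq:clock}
\E e^{-\rho^2V_t/2}=e^{-t\psi(\rho)},\qquad
\nu((w,\infty))=\frac{\sigma_\alpha^\alpha\,(2/w)^{\alpha/2}}{\Gamma(1-\alpha/2)} .
\end{equation}
We will use that $1/\Gamma(1-\alpha/2)$ lies between $(2-\alpha)/2$ and $2-\alpha$, that $\psi(2\rho)\ge2\psi(\rho)$, and that $\E\sqrt{V_t}<\infty$.

Write $w_s:=V_s-V_{s-}$ and $V^{s,w}:=V+w\one_{[s,\infty)}$. The Mecke formula \cite[Theorem 4.1]{last} states that, for measurable $\Phi\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{s:\,w_s>0}\Phi(V,s,w_s)=\E\iint\Phi(V^{s,w},s,w)\,\nu(\dd w)\,\dd s .
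\end{equation}

\subsection{Entropy and transport inequalities}

We use the entropy inequality $\pi(f)\le\KL(\pi\|\mu)+\log\mu(e^f)$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$. If $\mu$ is a standard Gaussian measure in any dimension, then $\mathcal W_2(\pi,\mu)^2\le2\KL(\pi\|\mu)$, where $\mathcal W_2$ is the quadratic Wasserstein distance \cite{talagrand}. In that case we also have $\log\mu(e^f)\le\mu(f)+l^2/2$ for every $l$-Lipschitz $f$.

\section{Pure Differential Privacy of L\'evy-Driven SDEs}\label{sec:sde}

We state the assumptions first, then the gradient estimates, and then deduce the privacy guarantees.

\subsection{Setup and assumptions}

The loss is $\mathcal C^1$ in $w$. The initial value is independent of the noise, and its law does not depend on $S$.

\begin{assumption}[Finite sensitivity]\label{as:sens}
$\Sg:=\sup_{w,z,z'}|\nabla\ell(w,z)-\nabla\ell(w,z')|<\infty$.
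\end{assumption}

\begin{assumption}[Semiconvexity]\label{as:semi}
There is $K\in\R$ such that, for all $S,x,y$,
\[
\langle\nabla\er_S(x)-\nabla\er_S(y),x-y\rangle\ge-K|x-y|^2 .
\]
\end{assumption}

\begin{assumption}[Dissipativity at large distances]\label{as:diss}
There are $\lambda,D>0$ such that, for all $S$ and all $|x-y|\ge D$,
\[
\langle\nabla\er_S(x)-\nabla\er_S(y),x-y\rangle\ge\lambda|x-y|^2 .
\]
\end{assumption}

Assumption~\ref{as:diss} is standard in the study of non-convex Langevin dynamics \cite{eberle}. All three assumptions hold for $\ell(w,z)=\ell_0(w,z)+\lambda|w|^2$ when $\ell_0$ is $G_0$-Lipschitz with a $K$-Lipschitz gradient, with $\Sg\le2G_0$ and $D=2G_0/\lambda$. We do not claim that an FPI implies Assumptions~\ref{as:semi} and~\ref{as:diss}. They do hold for every strongly convex loss, hence whenever the FPI is verified in \cite{dupuis}.

Set $\Delta:=\Sg/n$. Let $\ba:=\alpha$ if $\sigma_2=0$, and $\ba:=2$ if $\sigma_2>0$. Define
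\begin{equation}\label{eq:Lambda}
\Lambda(t):=\min\left\{\frac{d_\alpha^{1/\alpha}}{\sigma_\alpha t^{1/\alpha}},\ \frac{\sqrt{d_\alpha+\log_+q_t}}{\sigma_2\sqrt t}\right\},\quad
d_\alpha:=d+\log\frac1{2-\alpha},\quad q_t:=\frac{\sigma_2\sqrt t}{\sigma_\alpha t^{1/\alpha}},
\end{equation}
and
\[
I_T:=\int_0^Te^{-K_-t}\,\Lambda(t\wedge|K|^{-1})\,\dd t,
\]
with the convention $1/0=\infty$. The function $\Lambda$ is decreasing.

\subsection{Logarithmic gradient estimates}\label{sec:grad}

The following process covers both the SDE and SGD. Fix $\eta>0$, $T=M\eta$, and $e^{K\eta}$-Lipschitz maps $F_1,\dots,F_{M-1}:\R^d\to\R^d$. Let $Y$ move with the increments of $N$, except that at time $k\eta$, for $1\le k<M$, its position $y$ is replaced by $F_k(y)$. For $0\le s\le t\le T$, put
\[
P_{s,t}g(x):=\E[g(Y_t)\mid Y_s=x],\qquad P^V_{s,t}g(x):=\E[g(Y_t)\mid Y_s=x,V],
\]
where the maps with times in $(s,t]$ are applied. Their number $j$ satisfies $|j\eta-(t-s)|\le\eta$. For $A\ge1$, we say that the window $[s,t]$ has \emph{expansion at most $A$} if $e^{K\eta j}\le A$. In that case, driving two starting points with the same noise shows that $[P^V_{s,t}g]$ and $[P_{s,t}g]$ are at most $A[g]$. Averaging over the clock gives a bound that does not depend on $g$ at all.

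\begin{theorem}[Logarithmic gradient estimate]\label{thm:grad}
If $s<t$ and $[s,t]$ has expansion at most $A$, then
\[
[P_{s,t}g]\le C\Lambda(t-s)\qquad\text{for all }g\in\G,
\]
where $C$ depends only on $A$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:grad}.\end{proof}

The idea is as follows. The gradient of $\log P_{s,t}g$ is an average of the gradients of $\log P^V_{s,t}g$, in which each clock is weighted by $P^V_{s,t}g(x)$. Very slow clocks are too unlikely to matter. If any other clock produces a large gradient, then inserting one more jump increases its weight enormously. By \eqref{eq:mecke}, such clocks carry only a small share of the total weight.

The privacy loss is governed by the sum of these Lipschitz constants over time. Put $h_t:=P_{T-t,T}g$ and $h^V_t:=P^V_{T-t,T}g$. Let $l_j$ be the supremum of $[h_{j\eta}]$ over $g\in\G$ and over all maps that satisfy the hypotheses in force. Define
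\[
\Xi:=\eta\sum_{j=1}^Ml_j,\qquad \Xi^V(g):=\eta\sum_{j=1}^M[h^V_{j\eta}].
\]

\begin{proposition}\label{prop:sum}
Let $|K|\eta\le1$.
\begin{itemize}
\item[(a)] We have $l_j\le C\Lambda(\eta)$ for $j\ge1$ and $\Xi\le CI_T$, with $C$ universal.
\end{itemize}
Suppose in addition that $\eta\le1$ and that
\begin{equation}\label{eq:diss}
|F_k(x)-F_k(y)|\le\max\{D,e^{-\lambda\eta}|x-y|\}\qquad\text{for all }k,x,y.
\end{equation}
Then, with $c,C$ depending only on $(\alpha,\sigma_\alpha,\sigma_2,K,\lambda,D)$:
\begin{itemize}
\item[(b)] $\Xi\le Cd^{1/\ba}$;
\item[(c)] $\E\exp(c\,\Xi^V(g))\le e^{C(1+a)}$ for all $a\ge0$ and $g\in\M(a,0)$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sum}.\end{proof}

\subsection{Privacy of multifractal and pure-jump SDEs}

We can now state the main result.

\begin{theorem}[Time-uniform privacy]\label{thm:main}
Under Assumptions~\ref{as:sens}--\ref{as:diss}, there are $c,C>0$, depending only on $(\alpha,\sigma_\alpha,\sigma_2,K,\lambda,D)$, such that the following hold for all $T$, $d$ and $n$.
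\begin{itemize}
\item[(i)] The algorithm $S\mapsto W_T$ is $\varepsilon$-DP with $\displaystyle\varepsilon=\frac{C\,d^{1/\ba}\,\Sg}{n}$.
\item[(ii)] For $1<\beta\le cn/\Sg$, it is $(\beta,\kappa)$-RDP with $\displaystyle\kappa=\frac{C\beta\,\Sg^2}{n^2}$.
\end{itemize}
Consequently, it is $(\beta,\,C\beta d^{1/\ba}\Sg^2/n^2)$-RDP for every $\beta>1$.
\end{theorem}

The last assertion is zero-concentrated DP in the sense of \cite{bun}, uniformly in time. Without dissipativity, we have the following explicit bound.

\begin{theorem}[Explicit pure DP]\label{thm:explicit}
Under Assumptions~\ref{as:sens} and~\ref{as:semi}, the algorithm $S\mapsto W_T$ is $\varepsilon$-DP with $\varepsilon=C\Sg I_T/n$, where $C$ is universal.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:explicit}]
\textbf{Step 1: comparing two chains.}
Let $\Pi$ be the projection onto a closed convex set $\mathcal C$, and let $\zeta_k:=N_{(k+1)\eta}-N_{k\eta}$. Consider
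\begin{equation}\label{eq:chains}
X_{k+1}=\Pi(G_k(X_k)+\zeta_k),\qquad X'_{k+1}=\Pi(G'_k(X'_k)+\zeta_k),\qquad X_0=X_0'\in\mathcal C,
\end{equation}
where the maps are deterministic and $|G_k-G'_k|\le e\eta\Delta$ on $\mathcal C$. Apply Section~\ref{sec:grad} to $F_k=G_k\circ\Pi$ and the test function $g\circ\Pi$. Put $H_k:=h_{(M-k)\eta}$, $U_k:=H_k\circ G_k$ for $k<M$, and $U_M:=g$. Then $H_k(y)=\E U_{k+1}(\Pi(y+\zeta_k))$, so
\[
\E U_{k+1}(X'_{k+1})=\E H_k(G'_k(X'_k))\le \exp(e\eta\Delta[H_k])\,\E U_k(X'_k).
\]
Also $\E U_0(X_0)=\E g(X_M)$. The same computation holds conditionally on $V$. Therefore
\begin{equation}\label{eq:hybrid}
\frac{\E g(X'_M)}{\E g(X_M)}\le \exp(e\Delta\Xi),\qquad
\frac{\E[g(X'_M)\mid V]}{\E[g(X_M)\mid V]}\le \exp\big(e\Delta\,\Xi^V(g\circ\Pi)\big).
\end{equation}

Suppose that Proposition~\ref{prop:sum}(c) applies, that $1\le g\le e^a$, and that $e\Delta\le c$. Let $\widehat\E$ be the expectation with density $\E[g(X_M)\mid V]/\E g(X_M)$, which is at most $e^a$. Jensen's inequality gives
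\begin{equation}\label{eq:osc}
\frac{\E g(X'_M)}{\E g(X_M)}\le\widehat\E \exp(e\Delta\Xi^V)\le\big(e^a\,\E e^{c\Xi^V}\big)^{e\Delta/c}\le e^{C\Delta(1+a)} .
\end{equation}

\textbf{Step 2: passing to the SDE.}
Take $\mathcal C=\R^d$ and $\eta=T/M$ with $M$ large. Let $G_k$ and $G_k'$ be the time-$\eta$ gradient flows of $\er_S$ and $\er_{S'}$. By Gr\"onwall's lemma, they are $e^{K\eta}$-Lipschitz and differ by at most $\eta\Delta e^{|K|\eta}\le e\eta\Delta$. Under Assumption~\ref{as:diss}, they satisfy \eqref{eq:diss}.

The variable $X_M$ is the value at time $T$ of the solution $W^\eta$ of \eqref{eq:sde} driven by $N^\eta_t:=N_{\eta\lfloor t/\eta\rfloor}$. The differences $Z:=W-N$ and $Z^\eta:=W^\eta-N^\eta$ solve ordinary differential equations, which are globally well posed by Assumption~\ref{as:semi}. The same assumption gives
\[
|W_T-W^\eta_T|=|Z_T-Z^\eta_T|\le e^{|K|T}\int_0^T|\nabla\er_S(Z_t+N_t)-\nabla\er_S(Z_t+N^\eta_t)|\,\dd t .
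\]
Almost surely, the integrand is bounded uniformly in $(t,\eta)$ and tends to zero for almost every $t$. Thus $X_M\to W_T$, and likewise $X_M'\to W'_T$.

The first inequality of \eqref{eq:hybrid}, with Proposition~\ref{prop:sum}(a) and (b), now proves Theorem~\ref{thm:explicit} and Theorem~\ref{thm:main}(i). In particular, the two output laws are equivalent. Inequality \eqref{eq:osc} also passes to the limit, and $S,S'$ can be exchanged in it. Lemma~\ref{lem:convert} in the appendix then gives (ii). Finally, if $\beta>c/\Delta$, then (i) gives $\Ren_\beta\le Cd^{1/\ba}\Delta\le(C/c)\beta d^{1/\ba}\Delta^2$.
\end{proof}

Two cases of Theorem~\ref{thm:explicit} are worth writing out. If the loss is $\lambda$-strongly convex with $\lambda\ge0$ and $\tau:=T\wedge\lambda^{-1}$, then integrating each entry of \eqref{eq:Lambda} gives
\begin{equation}\label{eq:convex}
\varepsilon\le\frac{C\Sg}{n}\min\left\{\frac{d_\alpha^{1/\alpha}\tau^{1-1/\alpha}}{(\alpha-1)\sigma_\alpha},\ \frac{\sqrt{\tau(d_\alpha+\log_+q_\tau)}}{\sigma_2}\right\}.
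\end{equation}
The second entry depends on $\sigma_\alpha$ only through a logarithm. For fixed $\alpha$, a stable component that is $e^{d}$ times smaller than the Gaussian one, meaning $q_\tau=e^d$, already gives $\varepsilon=O(\Sg\sqrt{d\tau}/(n\sigma_2))$. For a non-convex loss with $K>0$, we get
\[
\varepsilon\le\frac{C\Sg\,d_\alpha^{1/\alpha}}{n\sigma_\alpha}\Big(\frac{T^{1-1/\alpha}}{\alpha-1}+K^{1/\alpha}T\Big).
\]

\subsection{Optimality of the bounds}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\ell(w,z)=\frac\lambda2|w-z|^2$, let $\mathcal Z$ be the closed ball of radius $\Sg/(2\lambda)$, and let $W_0=0$. Put $\tau:=T\wedge\lambda^{-1}$.
\begin{itemize}
\item[(i)] If $S\mapsto W_T$ is $\varepsilon$-DP, then $\varepsilon\ge\min\{1,\,c\,\Sg\tau\Lambda(\tau)/n\}$, with $c$ universal.
\item[(ii)] If it is $(\beta,\kappa)$-RDP, where $T\ge1/\lambda$ and $2\le\beta\le n/\Sg$, then $\kappa\ge c\beta\Sg^2/n^2$, with $c$ depending only on $(\alpha,\sigma_\alpha,\sigma_2,\lambda)$.
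\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Thus, in the range $\varepsilon\le1$, the bound \eqref{eq:convex} is sharp in every parameter up to a factor $C/(\alpha-1)$. The quadratic loss satisfies Assumptions~\ref{as:sens}--\ref{as:diss} for all $K\ge0$ and $D>0$. Hence the rates in Theorem~\ref{thm:main}(i) and (ii) cannot be improved.

\subsection{Linear dependence on the order under a Poincar\'e inequality}

In the multifractal case, the extra factor $\beta$ can also be removed under the hypotheses of \cite[Section 3.3]{dupuis}. These are $\sigma_2>0$, finite sensitivity, their Assumption~2 on the regularity of the densities $p_t,p'_t$ of $W_t,W'_t$, and an $\alpha$-stable Poincar\'e inequality for every $p'_t$ with constants $(\gamma\sigma_\alpha^\alpha,\gamma\sigma_2^2)$. Put
\[
\varrho:=\frac{\gamma\Delta^2}{2\sigma_2^2},\qquad k(\beta):=-\log(1-\beta^2\varrho),\qquad \varphi_\beta(t):=\log\int(p_t/p'_t)^\beta p'_t .
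\]
Their conclusion is $\Ren_\beta(p_t,p_t')\le k(\beta)$. Their proof shows that, for $\beta\ge2$, the function $\varphi_\beta$ is continuous, vanishes at $0$, and satisfies
\begin{equation}\label{eq:flow}
\varphi_\beta'\le\frac{\beta-1}{\gamma\beta}\Big(\beta^2\varrho-1+e^{2\varphi_{\beta/2}-\varphi_\beta}\Big),\qquad t>0.
\end{equation}
This is their differential inequality just before $\Ren_{\beta/2}$ is bounded by $\Ren_\beta$ in their Appendix~B.2. We keep the order $\beta/2$ and use the doubling argument of Aida and Stroock \cite{aida}.

\begin{proposition}\label{prop:fpi}
Under these hypotheses, if $\beta\ge2$ and $\beta^2\varrho<1$, then
\[
\Ren_\beta(p_t,p'_t)\le\frac{2k(\beta)}{\beta-1}\qquad\text{for all }t>0.
\]
\end{proposition}
\begin{proof}
Let $\bar\varphi_\beta:=\sup_t\varphi_\beta(t)$. By \eqref{eq:flow}, $\varphi_\beta$ decreases whenever it exceeds $2\bar\varphi_{\beta/2}+k(\beta)$. Hence $\bar\varphi_\beta\le2\bar\varphi_{\beta/2}+k(\beta)$. Since $\varphi_1=0$, we get $\bar\varphi_2\le k(2)$. By convexity, $k(\theta\beta)\le\theta^2k(\beta)$ for $\theta\in[0,1]$. For $\beta\in[2,4]$, monotonicity of R\'enyi divergences gives
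\[
\bar\varphi_\beta\le(\beta-2)k(2)+k(\beta)\le\big(1+4(\beta-2)/\beta^2\big)k(\beta)\le2k(\beta).
\]
For larger $\beta$, induction gives $\bar\varphi_\beta\le4k(\beta/2)+k(\beta)\le2k(\beta)$.
\end{proof}

\section{Extension to Discrete Time}\label{sec:discrete}

\paragraph{Setup.}
Let $\Omega_0,\Omega_1,\dots$ be independent uniform subsets of $\{1,\dots,n\}$ of size $b$, independent of the noise and of $X_0$. Projected heavy-tailed SGD is the chain \eqref{eq:chains} with
\[
G_k(x)=x-\frac\eta b\sum_{i\in\Omega_k}\nabla\ell(x,z_i).
\]
In this section, the supremum defining $\Sg$ is restricted to $w\in\mathcal C$.

\begin{assumption}\label{as:disc}
For every dataset and batch, $G_k\circ\Pi$ is $e^{K\eta}$-Lipschitz, where $|K|\eta\le1$. Moreover, either $b=n$ or $\eta\Lambda(\eta)\Sg\le b$.
\end{assumption}

The Lipschitz condition holds if $\nabla\ell$ is $K$-Lipschitz. For a smooth $\lambda$-strongly convex loss, it holds with $K=-\lambda$ once $\eta$ is at most the inverse of the smoothness constant. The last condition holds for small steps, since $\eta\Lambda(\eta)\to0$ as $\eta\to0$.

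\begin{theorem}\label{thm:sgd}
Under Assumptions~\ref{as:sens} and~\ref{as:disc}, the algorithm $S\mapsto X_M$ is $\varepsilon$-DP with $\varepsilon=C\Sg I_{M\eta}/n$, where $C$ is universal. Suppose also that $\eta\le1$ and that every $G_k\circ\Pi$ satisfies \eqref{eq:diss}. Then Theorem~\ref{thm:main}(i) holds for $X_M$, and so does Theorem~\ref{thm:main}(ii) when $b=n$. The constants do not depend on $M$, $\eta$ or $b$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sgd}.\end{proof}

If $\mathcal C$ is bounded, then \eqref{eq:diss} holds with $D=e\operatorname{diam}\mathcal C$ and $\lambda=1$. Time-uniform pure DP therefore holds for all smooth losses of finite sensitivity on a bounded convex set. Condition \eqref{eq:diss} also holds for the regularized loss $\ell_0+\lambda|w|^2$, with $D=2G_0/\lambda$, when $2\lambda\eta\le1$. Indeed, one step maps a distance $r$ to at most $(1-2\lambda\eta)r+\lambda\eta D\le(1-\lambda\eta)\max(r,D)$.

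\section{Conclusion}

Gradient dynamics with stable noise satisfy pure DP uniformly in time, for semiconvex losses with finite sensitivity that are dissipative at large distances. The optimal dimension factor is $d^{1/\alpha}$ for pure-jump noise and $\sqrt d$ for multifractal noise. At R\'enyi orders up to a multiple of $n$, there is no dimension factor, and the dependence on the order is linear.

\paragraph{Limitations \& future works.}
We have not tracked the constants of Theorem~\ref{thm:main}, which may be large for strongly non-convex losses or weak noise. Unlike \cite{simsekli}, we need finite sensitivity. The dimension-free bound is proved for the SDE and for full batches only; for mini-batches, we obtain RDP by conversion from pure DP. We do not claim that the factor $1/(\alpha-1)$ in \eqref{eq:convex} is necessary, or that our RDP bound is sharp at finite orders much larger than $n$.

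\appendix

\paragraph{Organization of the appendix.}
Appendix~\ref{app:tech} proves three technical lemmas. Appendix~\ref{app:proofs} contains the proofs deferred from the text.

\section{Technical Lemmas}\label{app:tech}

Fix $g\in\G$ and a window $[s,t]$, $s<t$, with expansion at most $A$. Write $v:=V_t-V_s$ and $u_V:=\log P^V_{s,t}g$. The function $u_V$ is smooth, because $P^V_{s,t}g$ is a Gaussian convolution. Let $\mu_x$ be the law of $Y_t$ given $V$ and $Y_s=x$, and put
\[
\tilde\mu_x:=\frac{g\,\mu_x}{\mu_x(g)},\qquad H(x):=\KL(\tilde\mu_x\|\mu_x)=\tilde\mu_x(\log g)-u_V(x).
\]
Let $\tP_x$ be the law of the clock reweighted by $e^{u_V(x)}/P_{s,t}g(x)$. Since $|\nabla u_V|\le A[g]$, we can differentiate under the expectation to get
\begin{equation}\label{eq:tilt}
\nabla\log P_{s,t}g(x)=\tE_x\nabla u_V(x).
\end{equation}

Part (i) of the next lemma is a form of the reverse log-Sobolev inequality. We prove it with the shift coupling of \cite{atw}; see also \cite{wangwang,feldman}.

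\begin{lemma}[Fixed clock]\label{lem:gauss}
The following hold for every $x$.
\begin{itemize}
\item[(i)] $|\nabla u_V(x)|\le A\sqrt{2H(x)/v}$.
\item[(ii)] If $g\in\M(a,l)$, then $|\nabla u_V(x)|\le2A^2l+A\min(a,\sqrt{2a})/\sqrt v$.
\item[(iii)] If $g\in\M(a,l)$, there is a number $u_0(x)$, not depending on $V$, such that
\[
-Al\sqrt{dv}\le u_V(x)-u_0(x)\le a+Al\sqrt{dv}+A^2l^2v/2 .
\]
\item[(iv)] If $w\ge2A^2v$, then $\log(\mu_x*\mathcal N(0,wI_d))(g)\ge u_V(x)+H(x)/2-[g]\sqrt{dw}$.
\end{itemize}
\end{lemma}

\begin{proof}
Cut the window at the times of the maps and relabel them. Then $\mu_x$ is the law of $x_m$, where
\[
x_0=x,\qquad x_i=F_i(x_{i-1}+\sqrt{v_i}Z_i),\qquad v_1+\dots+v_m=v .
\]
The $Z_i$ are independent standard Gaussian vectors, and $F_m$ may be the identity. Products of consecutive Lipschitz constants are at most $A$. By Cauchy--Schwarz, $x_m$ is an $A\sqrt v$-Lipschitz function of $Z=(Z_i)_i$. Let $\pi$ be the law of $Z$ reweighted by $g(x_m)/\mu_x(g)$. Its relative entropy with respect to the Gaussian measure is $H=H(x)$. Talagrand's inequality therefore gives
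\begin{equation}\label{eq:T2}
\mathcal W_2(\tilde\mu_x,\mu_x)^2\le2A^2vH .
\end{equation}

(i) Put $\bar v_i:=v_i+\dots+v_m$ and $y_0:=y$, and define
\[
\theta_i:=\sqrt{v_i}\,(x_{i-1}-y_{i-1})/\bar v_i,\qquad y_i:=F_i\big(y_{i-1}+\sqrt{v_i}(Z_i+\theta_i)\big).
\]
Before $F_i$ is applied, the shift multiplies the difference of the two trajectories by $\bar v_{i+1}/\bar v_i$. Hence $y_m=x_m$ and $|x_{i-1}-y_{i-1}|\le A|x-y|\bar v_i/v$. It follows that $\sum|\theta_i|^2\le\delta^2:=A^2|x-y|^2/v$.

Let $Q:=\sum\langle\theta_i,Z_i\rangle$. Each $\theta_i$ depends only on $Z_1,\dots,Z_{i-1}$, so
\[
\mu_y(g)=\E\big[g(x_m)e^{-Q-\sum|\theta_i|^2/2}\big],\qquad \E e^{rQ}\le e^{r^2\delta^2/2}\quad(r>0).
\]
The entropy inequality gives $\pi(Q)\le\delta\sqrt{2H}$. By Jensen's inequality under $\pi$, we obtain $u_V(x)-u_V(y)\le\delta\sqrt{2H}+\delta^2/2$. Let $y\to x$.

(ii) Let $f:=\log g$ and $f_1(x):=\inf_y\{f(y)+l|x-y|\}$. Then $f_1$ is $l$-Lipschitz and $0\le f-f_1\le a$. Put $r:=\sqrt{2H}$. Jensen's inequality, \eqref{eq:T2} and Pinsker's inequality give
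\[
r^2/2\le\tilde\mu_x(f)-\mu_x(f)\le Al\sqrt v\,r+a\min(1,r/2).
\]
Thus $r\le2Al\sqrt v+\min(a,\sqrt{2a})$, and (i) concludes.

(iii) Let $x^0_m$ be the endpoint when $Z=0$, and put $u_0(x):=f_1(x^0_m)$. Expanding the square at each step gives $\E|x_m-x^0_m|^2\le A^2dv$. Hence $|\mu_x(f_1)-u_0(x)|\le Al\sqrt{dv}$. By Jensen's inequality and Gaussian concentration,
\[
\mu_x(f_1)\le u_V(x)\le a+\mu_x(f_1)+A^2l^2v/2 .
\]

(iv) Let $Z_0$ be a standard Gaussian vector. For any $y,\tilde y$, the entropy inequality gives
\[
\log\E g(y+\sqrt wZ_0)\ge\E f(\tilde y+\sqrt wZ_0)-\frac{|y-\tilde y|^2}{2w}\ge f(\tilde y)-[g]\sqrt{dw}-\frac{|y-\tilde y|^2}{2w}.
\]
Integrate against an optimal coupling of $\mu_x$ and $\tilde\mu_x$, and apply Jensen's inequality on the left. On the right, $\tilde\mu_x(f)=u_V(x)+H$, and the transport cost is at most $H/2$ by \eqref{eq:T2}.
\end{proof}

The next lemma limits how much the reweighting can favor slow clocks.

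\begin{lemma}[Reweighted clock]\label{lem:slow}
If $g\in\M(a,l)$, $\rho>0$ and $\rho\ge Al$, then
\[
\tE_xe^{-3\rho^2v}\le\exp\big(a+A^2l^2d/\rho^2-(t-s)\psi(\rho)\big).
\]
\end{lemma}
\begin{proof}
Put $r:=A^2l^2d/\rho^2$, so that $Al\sqrt{dv}\le(r+\rho^2v)/2$. By Lemma~\ref{lem:gauss}(iii),
\[
-r/2-\rho^2v/2\le u_V(x)-u_0(x)\le a+r/2+\rho^2v .
\]
Hence $\tE_xe^{-3\rho^2v}\le e^{a+r}\,\E e^{-2\rho^2v}/\E e^{-\rho^2v/2}$. Now use \eqref{eq:clock} and $\psi(2\rho)\ge2\psi(\rho)$.
\end{proof}

\begin{lemma}[From test functions to R\'enyi divergences]\label{lem:convert}
Let $\mu,\mu'$ be equivalent probability measures on $\R^d$ and let $\epsilon>0$. Suppose that
\[
|\log\mu'(g)-\log\mu(g)|\le\epsilon(1+a)
\]
for all $a\ge0$ and all $g\in\G$ with $1\le g\le e^a$. Then $\Ren_\beta(\mu',\mu)\le C\beta\epsilon^2$ for $1<\beta\le1/(8\epsilon)$, with $C$ universal.
\end{lemma}
\begin{proof}
By approximation in $L^1(\mu+\mu')$, the hypothesis extends to measurable $g$. Let $f:=\log(\dd\mu'/\dd\mu)$ and $r\ge0$, and suppose that $p:=\mu(f>r)>0$. For $g=1+\one_{\{f>r\}}/p$, we have $\mu(g)=2$ and $\mu'(g)\ge1+e^r\ge2e^{r/2}$. Thus $r/2\le\epsilon\log(2e/p)$. By symmetry,
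\[
\max\{\mu(f>r),\ \mu'(f<-r)\}\le2e^{1-r/(2\epsilon)} .
\]
Let $2\le\beta\le1/(4\epsilon)$. Since $\mu(f)\le0$, Taylor's formula and these tail bounds give
\[
\mu(e^{\beta f})-1\le\mu(e^{\beta f}-1-\beta f)\le\frac{\beta^2}2\Big(\mu(f^2e^{\beta f}\one_{\{f>0\}})+\mu'(f^2e^{-f}\one_{\{f<0\}})\Big)\le C\beta^2\epsilon^2 .
\]
Hence $\Ren_\beta\le2C\beta\epsilon^2$. If $1<\beta<2$ and $\beta\le1/(8\epsilon)$, use $\Ren_\beta\le\Ren_2$.
\end{proof}

\section{Deferred Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:grad}}\label{app:grad}

Constants in this subsection depend only on $A$. We first show that a large Lipschitz constant is halved in a short time.

\begin{lemma}[Halving]\label{lem:half}
There is $C_0=C_0(A)$ with the following property. Let $P$ be the operator of a window of length $2\tau$ and expansion at most $A$. If $L>0$, $[g]\le L$ and
\begin{equation}\label{eq:cond}
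\tau\psi(L)\ge C_0\big(d+\log_+(1/p)\big),\qquad\text{where }p:=(2-\alpha)\tau(\sigma_\alpha L)^\alpha,
\end{equation}
then $[Pg]\le L/2$.
\end{lemma}

\begin{proof}
Shift time so that the window is $[0,2\tau]$ and $V_0=0$. Fix $x$, and define $u_V$ and $\tP_x$ for this window. Put
\[
\rho:=A^2L,\qquad y_s:=\rho^2V_s,\qquad g_s:=P^V_{s,2\tau}g,\qquad c_1:=1/(128A^6).
\]
The function $g_s$ depends only on the increments of $V$ after $s$, and $[g_s]\le AL$. Let $m\ge4d/c_1^2$ be a threshold to be chosen.

\textbf{Step 1: slow clocks.}
Condition on the increments of $V$ after $\tau$. Under $\tP_x$, the clock on $[0,\tau]$ then has the reweighted law associated with the window $[0,\tau]$ and the function $g_\tau\in\M(0,AL)$. Lemma~\ref{lem:slow} and Markov's inequality give
\begin{equation}\label{eq:step1}
\tP_x(y_\tau\le m)\le\exp(3m+d-\tau\psi(L)).
\end{equation}

\textbf{Step 2: inserting a jump.}
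Let $\B:=\{y_\tau>m,\ |\nabla u_V(x)|>L/4\}$. Take $V\in\B$, a time $s\in(\tau,2\tau)$ at which no map is applied, and $w\in J_s:=[2A^2V_s,4A^2V_s]$.

Since $u_V=\log P^V_{0,s}g_s$, we can apply Lemma~\ref{lem:gauss} to the window $[0,s]$ and the function $g_s$. By (i), the corresponding entropy is at least $L^2V_s/(32A^2)=4c_1y_s$. Replacing $V$ by $V^{s,w}$ convolves the law of $Y_s$ with $\mathcal N(0,wI_d)$ and leaves $g_s$ unchanged. Since $AL\sqrt{dw}\le2\sqrt{dy_s}$ and $y_s\ge m$, part (iv) gives
\begin{equation}\label{eq:gain}
u_{V^{s,w}}(x)-u_V(x)\ge2c_1y_s-2\sqrt{dy_s}\ge c_1y_s .
\end{equation}

\textbf{Step 3: counting the insertions.}
For every path of the clock,
\[
\sum_{s\in(\tau,2\tau):\,w_s>0}\frac{\one\{w_s\ge\max(2V_{s-},\rho^{-2})\}}{\rho^2w_s}\le2,
\]
because each counted jump is at least $\rho^{-2}$ and at least twice the preceding counted jump. Multiply by $e^{u_V(x)}$, take expectations, and apply \eqref{eq:mecke}. In the resulting integral, keep only $V\in\B$ and $w\in J_s$, where the indicator equals one. By \eqref{eq:gain},
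\[
2Pg(x)\ge\E\Big[\one_\B\,e^{u_V(x)}\int_\tau^{2\tau}\frac{e^{c_1y_s}}{4A^2y_s}\,\nu(J_s)\,\dd s\Big].
\]
By \eqref{eq:clock} and $y_s\ge1$, we have $\nu(J_s)\ge c(2-\alpha)(\sigma_\alpha L)^\alpha/y_s$. Also $e^{c_1y}/y^2\ge ce^{c_1m/2}$ for $y\ge m$. Therefore
\begin{equation}\label{eq:step3}
\tP_x(\B)\le Ce^{-c_1m/2}/p .
\end{equation}

Take $m=C_1(d+\log_+(1/p))$, with $C_1\ge4/c_1^2$ so large that \eqref{eq:step3} is at most $1/(8A)$. Then take $C_0$ so large that \eqref{eq:step1} is at most $1/(8A)$. This gives $\tP_x(|\nabla u_V(x)|>L/4)\le1/(4A)$. Since $|\nabla u_V|\le AL$ always, \eqref{eq:tilt} yields $|\nabla\log Pg(x)|\le L/4+L/4$.
\end{proof}

We now prove the theorem. Put $\tau:=(t-s)/2$ and $L:=C_2\Lambda(2\tau)$, with $C_2\ge2$. We check that \eqref{eq:cond} holds for large $C_2$.
\begin{itemize}
\item If the first entry attains the minimum in \eqref{eq:Lambda}, then $\tau\psi(L)\ge C_2d_\alpha/2$ and $p\ge2-\alpha$. The right side of \eqref{eq:cond} is at most $C_0d_\alpha$.
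\item Otherwise, $\tau\psi(L)\ge C_2^2(d_\alpha+\log_+q_{2\tau})/2$ and $p\ge(2-\alpha)q_{2\tau}^{-\alpha}$. The right side of \eqref{eq:cond} is at most $2C_0(d_\alpha+\log_+q_{2\tau})$.
\end{itemize}
Since $\alpha>1$, condition \eqref{eq:cond} then also holds for $(2^{-j}\tau,2^jL)$, for every $j\ge1$.

Choose $J\ge1$ with $[g]\le2^JL$. Going backward from $t$, apply Lemma~\ref{lem:half} on consecutive windows of lengths $2^{1-j}\tau$, for $j=J,\dots,1$. Their total length is less than $t-s$, and they reduce the Lipschitz constant to at most $L$. The rest of $[s,t]$ multiplies it by at most $A$. \qed

\subsection{Proof of Proposition~\ref{prop:sum}}\label{app:sum}

The pointwise bounds on $[h_t]$ below do not depend on $g$ or on the maps. They are sums of non-increasing functions of $t$, so their Riemann sums over $t=\eta,\dots,M\eta$ are at most their integrals over $[0,T]$. All time indices are understood to be at most $T$.

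\paragraph{Proof of (a).}
Windows of length at most $1/|K|$ have expansion at most $e^2$. Theorem~\ref{thm:grad}, applied on a window of length $\eta$, gives $l_j\le C\Lambda(\eta)$. Put $t_1:=t\wedge|K|^{-1}$. If $K\ge0$, apply the theorem on $[T-t,T-t+t_1]$. If $K<0$, apply it on $[T-t_1,T]$, and note that the remaining maps contract by a factor at most $e^{K(t-t_1-\eta)}\le e^{2+Kt}$. In both cases, $[h_t]\le Ce^{-K_-t}\Lambda(t_1)$. \qed

\medskip
For (b) and (c), we may assume $K\ge0$. Windows of length at most one then have expansion at most $A:=e^{2K}$. Define
\[
\omega_t:=\sup_{|x-y|\le D}|\log h_t(x)-\log h_t(y)| .
\]
By \eqref{eq:diss}, two trajectories with the same noise and initial distance $r$ are, after time $s$, at distance at most $\max\{D,r\min(1,e^{-\lambda(s-1)})\}$. Cutting a segment into pieces of length at most $D$ shows that $\log h_t$ varies by at most $\omega_t\lceil r/D\rceil$ over a distance $r$. Averaging over the noise gives
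\begin{equation}\label{eq:wait}
\omega_{t+s}\le\omega_t,\qquad h_{t+s}\in\M\big(\omega_t,\ \omega_te^{-\lambda(s-1)}/D\big)\qquad(s\ge0).
\end{equation}
The argument is pathwise, so it also applies when part or all of the clock is fixed.

\paragraph{Proof of (b).}
Put $\fd:=d^{1/\ba}$. Theorem~\ref{thm:grad} gives $[h_t]\le C\Lambda(t\wedge1)$. In particular, $\omega_t\le C\fd\le Cd$ for $t\ge1$.

\textbf{Step 1: smoothing over a unit window.}
We claim that if $P$ is the operator of a unit window and $f\in\M(a,l)$, then
\begin{equation}\label{eq:smooth}
[Pf]\le Cl+C\sqrt a\,\rho_0^{1-\ba/2},\qquad\rho_0:=1+l+a^{1/\ba}+(l^2d)^{1/(\ba+2)} .
\end{equation}
By \eqref{eq:tilt} and Lemma~\ref{lem:gauss}(ii), it suffices to show $\tE_xv^{-1/2}\le C\rho_0^{1-\ba/2}$. If $\sigma_2>0$, this follows from $v\ge2\sigma_2^2$.

Let $\sigma_2=0$. For $\rho\ge C\rho_0$, we have $\rho\ge Al$ and $a+A^2l^2d/\rho^2\le\psi(\rho)/2$. Lemma~\ref{lem:slow} then gives
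\[
\tP_x\big(v\le\psi(\rho)/(12\rho^2)\big)\le e^{-\psi(\rho)/4}.
\]
This event is $\{U\ge\rho\}$, where $U:=(\sigma_\alpha^\alpha/(12v))^{1/(2-\alpha)}$. Hence $\tE_xU\le C\rho_0$. Since $v^{-1/2}=CU^{1-\alpha/2}$, Jensen's inequality proves the claim.

\textbf{Step 2: decay of $\omega_t$.}
We show that $\omega_{t+t_*}\le\omega_t/2$ for all $t\ge1$, where $1\le t_*\le C\log(2d)$. Let $\theta\in(0,1]$ be a constant to be fixed last. Put $a:=\omega_t$, $l:=\theta a/d^2$, and $s:=1+\lambda^{-1}\log_+(d^2/(D\theta))$. By \eqref{eq:wait}, $h_{t+s}\in\M(a,l)$.

Since $a\le Cd$, we have $l\le C/d$ and $l\le C\sqrt a$. Thus \eqref{eq:smooth} gives
\[
\omega_{t+s+1}\le C(\sqrt a+a^{1/\ba}),
\]
with $C$ independent of $\theta$. As $\ba>1$, there is a constant $a_*$, independent of $\theta$, such that this is at most $a/2$ whenever $a\ge a_*$.

Suppose now that $a<a_*$. Put $v_*:=(8AD)^2$. Since $V_1$ is unbounded, we can choose an integer $J\ge1$ with
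\[
e^{a_*+2}\,\PP(V_1<v_*)^J\le1/4 .
\]
Consider the window of length $J$ that takes $h_{t+s}$ to $h_{t+s+J}$, with its associated $u_V$ and $\tP_x$. Divide it into $J$ unit windows, and let $\B$ be the event that the clock increases by less than $v_*$ in each of them. Let $|x-y|\le D$. By \eqref{eq:wait}, $u_V(x)-u_V(y)\le a$ for every clock.

Outside $\B$, some unit window has an increment of at least $v_*$. The function to which its conditional operator is applied belongs to $\M(a,l)$, by \eqref{eq:wait}. By Lemma~\ref{lem:gauss}(ii), the logarithm of the resulting function has Lipschitz constant at most
\[
2A^2l+a/(8D)\le a/(4D),
\]
provided that $\theta\le1/(16A^2D)$. Its oscillation at distance $D$ cannot increase afterwards. Thus $u_V(x)-u_V(y)\le a/4$ outside $\B$.

To bound $\tP_x(\B)$, apply Lemma~\ref{lem:gauss}(iii) on the whole window, which has expansion at most $A^J$. We have $l\sqrt d\le\theta a_*$ and $\E\sqrt{V_J}<\infty$, and $v\le Jv_*$ on $\B$. For a small enough constant $\theta$, it follows that $u_V(x)\le u_0(x)+a_*+1$ on $\B$, and that $\log\E e^{u_V(x)}\ge\E u_V(x)\ge u_0(x)-1$. Hence $\tP_x(\B)\le e^{a_*+2}\PP(\B)\le1/4$. By Jensen's inequality,
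\[
\log\frac{h_{t+s+J}(x)}{h_{t+s+J}(y)}=-\log\tE_xe^{u_V(y)-u_V(x)}\le\tE_x[u_V(x)-u_V(y)]\le\frac a4+\frac a4 .
\]
So $t_*:=s+J$ works in both cases, and $\omega_t\le C\fd\,2^{-t/t_*}$ for $t\ge1$.

\textbf{Step 3: summation.}
Let $t\ge2$. By \eqref{eq:wait}, $h_{t-1}\in\M(a,l)$ with $a=\omega_{t/2}$ and $l=Cae^{-\lambda t/2}$. Both numbers are at most $C\fd$, and $(\fd^2d)^{1/(\ba+2)}=\fd$. Hence $\rho_0\le C\fd$ in \eqref{eq:smooth}, and
\[
[h_t]\le C\fd\,e^{-\lambda t/2}+C\fd^{(3-\ba)/2}\,2^{-t/(4t_*)} .
\]
For $t\le2$, use $[h_t]\le C\Lambda(t\wedge1)$ and $\int_0^2\Lambda(t\wedge1)\,\dd t\le C\fd$. Altogether,
\[
\Xi\le C\fd+C\fd^{(3-\ba)/2}\log(2d)\le C\fd,
\]
because $(3-\ba)/2<1$. \qed

\paragraph{Proof of (c).}
Let $\omega^V_t$ be the analogue of $\omega_t$ for $h^V_t$. Every $h^V_t$ belongs to $\M(a,0)$. Let $v(t)$ be the increment of the clock on $[T-t,\,T-t+(t\wedge1)]$, and put $\chi_t:=(t\wedge1)^{2/\alpha}/v(t)$. By \eqref{eq:clock} and Markov's inequality,
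\[
\PP(\chi_t\ge r)\le\inf_{z>0}\exp\big(z^2/(2r)-\sigma_\alpha^\alpha z^\alpha\big)\le\exp(-cr^{\alpha/(2-\alpha)}).
\]
Since $\alpha>1$, each exponential moment of $\chi_t$ is finite, uniformly in $t$.

Let $t_0$ be the smallest multiple of $\eta$ that is at least $2+\lambda^{-1}\log(8A^2)$. Split $\Xi^V(g)=\Xi_1+\Xi_2$ according to whether $j\eta\le t_0$ or $j\eta>t_0$.

By Lemma~\ref{lem:gauss}(ii),
\[
[h^V_t]\le A\sqrt{2a/v(t)}\le A(t\wedge1)^{-1/\alpha}(a+\chi_t).
\]
The weights $\eta(j\eta\wedge1)^{-1/\alpha}$, for $j\eta\le t_0$, have sum at most $C$. Jensen's inequality gives $\E e^{\Xi_1}\le e^{C(1+a)}$.

For $\Xi_2$, let $t>0$, $\omega:=\omega^V_t$ and $\chi:=\chi_{t+t_0}$. By \eqref{eq:wait} with $s=t_0-1$ and Lemma~\ref{lem:gauss}(ii),
\[
D[h^V_{t+t_0}]\le U:=\omega/4+AD\min(\omega,\sqrt{2\omega})\sqrt\chi,\qquad\omega^V_{t+t_0}\le\min(\omega,U).
\]
Here $\chi$ has the law of $1/V_1$. It is independent of the increments of the clock on $[T-t,T]$, which determine $h^V_r$ for $r\le t$. We claim that there is $c_2\in(0,1]$ such that, for every fixed $\omega\ge0$,
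\begin{equation}\label{eq:lyap}
\E\exp\big(c_2U+\min(\omega,U)\big)\le e^\omega .
\end{equation}
Since $U\le\omega/3+C\chi$, the left side is at most $\E e^{2U}\le Ce^{2\omega/3}$. This proves \eqref{eq:lyap} when $\omega$ exceeds some constant $\omega_*$, independent of $c_2$. For $\omega\le\omega_*$, we have $U\le C\omega(1+\chi)$, and therefore $\E e^{c_2U}\le1+c_2\E[Ue^U]\le1+Cc_2\omega$. Moreover, $U\le\omega/2$ on the event $\{\sqrt\chi\le1/(4AD)\}$, which has positive probability. Hence
\[
\E e^{c_2U-(\omega-U)_+}\le\E e^{c_2U}-\E\big[1-e^{-(\omega-U)_+}\big]\le1+Cc_2\omega-c\omega\le1
\]
for small $c_2$. This proves \eqref{eq:lyap}.

Applying \eqref{eq:lyap} conditionally at the times $t,t+t_0,t+2t_0,\dots$, and using $\omega^V_t\le a$, we obtain
\[
\E\exp\Big(c_2D\sum_{j\ge1}[h^V_{t+jt_0}]\Big)\le e^a .
\]
The variable $\Xi_2/t_0$ is the average of these sums over $t\in\{\eta,2\eta,\dots,t_0\}$. By Jensen's inequality, $\E\exp(c_2D\,\Xi_2/t_0)\le e^a$. Since $t_0\le C$, the Cauchy--Schwarz inequality completes the proof. \qed

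\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

With $\bar z$ the mean of the data,
\[
W_T=(1-e^{-\lambda T})\bar z+\int_0^Te^{-\lambda(T-s)}\,\dd N_s .
\]
Neighboring datasets can produce any translation of norm at most $\delta:=\Delta\tau/2$. The integral has characteristic exponent $r_1\sigma_\alpha^\alpha|\xi|^\alpha+r_2\sigma_2^2|\xi|^2$, with $r_1,r_2\le\tau$. Adding suitable independent noise turns it into $N_\tau$, and preserves DP and RDP. It therefore suffices to consider translates of $N_\tau$.

\paragraph{Proof of (i).}
Assume $\varepsilon\le1$, and put $L:=\varepsilon/\delta$. Iterating the privacy inequality shows that the continuous density $p$ of $N_\tau$ satisfies
\begin{equation}\label{eq:lip}
p(y)\ge e^{-1-L|x-y|}p(x)\qquad\text{for all }x,y.
\end{equation}
We must show that $L\ge c\Lambda(\tau)$. Both $p$ and $\Lambda(\tau)$ depend on $(\tau,\sigma_\alpha,\sigma_2)$ only through $\sigma_\alpha\tau^{1/\alpha}$ and $\sigma_2\sqrt\tau$. So we may take $\tau=1$.

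We begin with a volume argument in the spirit of \cite{hardt}. Let $\upsilon\ge(2/\sqrt d)^d$ be the volume of the unit ball, and let $\rho$ solve $\psi(\rho)=d$. Fourier inversion gives $p(0)\ge(2\pi e)^{-d}\upsilon\rho^d$. Integrating \eqref{eq:lip} with $x=0$ gives $1\ge e^{-1}p(0)\,\upsilon\,d!\,L^{-d}$. Since $(\upsilon^2d!)^{1/d}\ge4/e$, we obtain
\[
L\ge c\rho\ge c\min\{d^{1/\alpha}/\sigma_\alpha,\ \sqrt d/\sigma_2\}.
\]
Put $m:=\log\frac1{2-\alpha}+\log_+q_1$. The last display proves the claim if $m\le C_3d$, where $C_3\ge1$ is a universal constant chosen below.

Assume $m>C_3d$, and put $\sigma:=\max(\sigma_\alpha,\sigma_2)$. Then $(2-\alpha)(\sigma_\alpha/\sigma)^\alpha\le e^{-m}$. By \eqref{eq:clock}, the clock has a jump larger than $\sigma^2$ before time $1$ with probability at most $Ce^{-m}$. Once those jumps are removed, $V_1$ has mean at most $C\sigma^2$ and variance at most $C\sigma^4e^{-m}$. Chebyshev's inequality gives $\PP(V_1>C_4\sigma^2)\le Ce^{-m}$ for a universal $C_4$.

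Let $N^{(1)}$ be the first coordinate of $N$, and put $r:=\sigma\sqrt{2C_4m}$. By \eqref{eq:lip} and the Gaussian tail bound,
\[
\tfrac12e^{-1-Lr}\le\PP(N^{(1)}_1>r)\le Ce^{-m}.
\]
If $C_3$ is large, this gives $L\ge c\sqrt m/\sigma$. It remains to check that $\Lambda(1)\le C\sqrt m/\sigma$. If $\sigma=\sigma_2$, use the second entry of \eqref{eq:Lambda}. If $\sigma=\sigma_\alpha$, use the first: in that case $2-\alpha=e^{-m}$, so $m^{1/\alpha-1/2}\le\exp(e^{-m}\log m)\le e$. \qed

\paragraph{Proof of (ii).}
Here $\tau=1/\lambda$ and $\Delta\le1/2$. Let $\mu$ be the law of $N^{(1)}_\tau$, which does not depend on $d$, and let $\mu'$ be its translate by $\delta$. With $r:=\dd\mu'/\dd\mu$,
\[
\mu((r-1)_+)=\mathrm{TV}(\mu',\mu)\ge\PP(0<N^{(1)}_\tau\le\delta)\ge c\Delta .
\]
For $\beta\ge2$, we have $r^\beta\ge1+\beta(r-1)+\frac12\beta(\beta-1)(r-1)_+^2$. Hence $\mu(r^\beta)\ge1+c\beta(\beta-1)\Delta^2$. Since $\beta\Delta\le1$, taking logarithms gives $\Ren_\beta(\mu',\mu)\ge c\beta\Delta^2$. \qed

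\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

If $b=n$, the maps are deterministic and $|G_k-G'_k|\le\eta\Delta$ on $\mathcal C$. All claims then follow from \eqref{eq:hybrid}, \eqref{eq:osc}, Proposition~\ref{prop:sum} and Lemma~\ref{lem:convert}.

Let $b<n$, and let $i_0$ be the index at which the datasets differ. Define $H_k$ as in Step~1 of the proof of Theorem~\ref{thm:main}, and average it over the batches $\Omega_{k+1},\dots,\Omega_{M-1}$. The bound $[H_k]\le l_{M-k}$ survives this averaging.

We use the standard subsampling argument; see \cite{balle}. Fix $x\in\mathcal C$. Replacing one data point in the batch changes $H_k(G_k(x))$ by a factor at most $e^r$, where $r:=\eta\Sg l_{M-k}/b$. By Assumption~\ref{as:disc} and Proposition~\ref{prop:sum}(a), $r$ is at most a universal constant.

Let $m_1$ and $m_1'$ be the means of $H_k(G_k(x))$ and $H_k(G'_k(x))$ given $i_0\in\Omega_k$. Let $m_0$ be their common mean given $i_0\notin\Omega_k$. Clearly $m'_1\le e^rm_1$. Exchanging $i_0$ with a uniform index outside the batch shows that $m'_1\le e^rm_0$. Thus
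\[
m'_1-m_1\le(e^r-1)\min(m_0,m_1)\le(e^r-1)\,\E H_k(G_k(x)),
\]
and therefore
\[
\frac{\E H_k(G'_k(x))}{\E H_k(G_k(x))}\le1+\frac bn(e^r-1)\le\exp(C\Delta\eta\,l_{M-k}).
\]
Repeat the telescoping argument that led to \eqref{eq:hybrid}, now with $U_k(x):=\E H_k(G_k(x))$. It gives $\E g(X'_M)\le e^{C\Delta\Xi}\,\E g(X_M)$ for all $g\in\G$. Proposition~\ref{prop:sum}(a) and (b) conclude the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{aida} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1994.
\bibitem{altschuler} J.~Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem{atw} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 2006.
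\bibitem{balle} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.
\bibitem{bun} M.~Bun and T.~Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{chenwang} S.~Chen and J.~Wang. Harnack inequalities for multidimensional SDEs driven by $\alpha$-stable processes. arXiv:2612.21647, 2026.
\bibitem{chourasia} R.~Chourasia, J.~Ye and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. \emph{NeurIPS}, 2021.
\bibitem{conforti} G.~Conforti. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton--Jacobi--Bellman equations. arXiv:2206.04009, 2022.
\bibitem{dupuis} B.~Dupuis, M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, J.~Wang, S.~Y{\i}ld{\i}r{\i}m and L.~Zhu. R\'enyi differential privacy for heavy-tailed SDEs via fractional Poincar\'e inequalities. arXiv:2511.15634, 2025.
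\bibitem{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{feldman} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem{hardt} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lin} Y.~Lin, E.~Wang, Y.-A.~Ma and Y.-X.~Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
\bibitem{menozzi} S.~Menozzi and X.~Zhang. Heat kernel of supercritical nonlocal operators with unbounded drifts. arXiv:2012.14775, 2020.
\bibitem{mironov} I.~Mironov. R\'enyi differential privacy. \emph{IEEE CSF}, 2017.
\bibitem{simsekli} U.~\c{S}im\c{s}ekli, M.~G\"urb\"uzbalaban, S.~Y{\i}ld{\i}r{\i}m and L.~Zhu. Differential privacy of noisy (S)GD under heavy-tailed perturbations. Preprint, 2024.
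\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{wangwang} F.-Y.~Wang and J.~Wang. Harnack inequalities for stochastic equations driven by L\'evy noise. \emph{J. Math. Anal. Appl.}, 2014.
\bibitem{zawacki} C.~C.~Zawacki and E.~H.~Abed. Heavy-tailed privacy: the symmetric alpha-stable privacy mechanism. arXiv:2504.18411, 2025.
\bibitem{zhang} X.~Zhang. Derivative formulas and gradient estimates for SDEs driven by $\alpha$-stable processes. \emph{Stochastic Process. Appl.}, 2013.
\end{thebibliography}

\end{document}
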